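# On the Computational Cost of Learning Ising Models under Huber's Contamination: A Quartic Barrier for Low-Degree and Statistical Query Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Prasad, Srinivasan, Balakrishnan and Ravikumar learn a high-temperature Ising model with $p$ nodes and degree $d$ to row-wise error $O(\epsilon\sqrt{\log(1/\epsilon)})$ from about $d\log p/\epsilon^2$ samples, an $\epsilon$ fraction of which are outliers. Their estimator is an exhaustive search, and they ask whether an efficient one can be as accurate. We construct contaminated models that rule this out, at that sample size, for low-degree tests and statistical query algorithms. For small $\epsilon$, $d\gg\log(1/\epsilon)$ and $p\ge d^5$, efficient algorithms of these types need $\min\{d^4\epsilon^{-2},\epsilon^{-10}\}\log p$ samples, up to powers of $\log(1/\epsilon)$. We also give a polynomial-time estimator that attains this bound throughout the high-temperature regime. At the original sample size, with $d\le1/\epsilon$ and a computational budget $p^{\Theta(t)}$, $1\le t\le d$, our upper and lower bounds both equal $\epsilon(d/t)^{3/8}$, up to constants and an additive $\epsilon\sqrt{\log(1/\epsilon)}$.

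## 1 Introduction

Sparse graphical models can be learned from far fewer samples than they have nodes. On clean data, convex programs do this for Ising models. We ask how much is lost when the samples come from Huber's contamination model [14],

$$\mathbb P_\epsilon=(1-\epsilon)\mathbb P_{\theta^\star}+\epsilon Q, \tag{1}$$

where $\mathbb P_{\theta^\star}$ is an Ising model and $Q$ is arbitrary.

Prasad et al. [21] showed that little is lost statistically. At high temperature, their Theorem 2 estimates each row of $\theta^\star$ with Euclidean error of order

$$\epsilon\sqrt{\log(1/\epsilon)}+\sqrt{d\log(p/\epsilon)/n}. \tag{2}$$

The estimator enumerates all neighborhoods of size $d$. They note that the efficient methods then available have error $O(\sqrt\epsilon)$, and they leave this gap open. We determine how many samples it takes to close the gap, with lower bounds in the low-degree and statistical query (SQ) models.

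### 1.1 Related Work

Lindgren et al. [19] gave early robustness guarantees for Ising models. Diakonikolas, Kane, Stewart and Sun [10] obtain Frobenius error $O(\epsilon\log(1/\epsilon))$ in polynomial time, but use $\widetilde O(p^2/\epsilon^2)$ samples. Diakonikolas, Kane and Sun [11] give an SQ lower bound for the logarithmic factor, under total variation contamination and total variation loss. These two papers do not address sample sizes logarithmic in $p$.

For an $s$-sparse Gaussian mean with known covariance, about $s^2$ samples suffice in polynomial time [2], and there is evidence that they are necessary [3, 9]. The work closest to ours is by Diakonikolas, Kane, Karmalkar, Pensia and Pittas [8], who treat unknown covariance. They reach error $\widetilde O(\epsilon)$ with $s^4\log^5(p/\epsilon)/\epsilon^2$ samples. They also prove SQ and low-degree lower bounds of nearly $s^4$ for error $o(\sqrt\epsilon)$. Liu and Novikov [20] give analogues for sparse regression.

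We borrow several ideas:

- Shrinking the variance of the inliers to match three moments comes from [8].
- Hiding a moment-matched distribution on a subset of the cube follows [11].
- Trading time for samples through $t$-sparse directions follows work on sparse PCA [5].
- Our estimator uses filtering [6, 7], the iterative refinement of [10], and the observation that fourth moments can give nearly linear error [8, 15].

**Contributions.** We prove quartic low-degree and SQ lower bounds for sparse Ising models, with explicit dependence on the accuracy, the contamination level and the computational budget (Theorem 1). For small $\epsilon$ and budgets up to $p^{1/\epsilon}$, we give an estimator that matches them up to constants and the first term of (2) (Theorem 2). The match includes the factor $\log p$ and all powers of $\epsilon$, whereas the Gaussian bounds quoted above match in the exponent of the sparsity. The estimator rests on a dimension-free Lipschitz bound for the fourth cumulant of an Ising model (Lemma 2).

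### 1.2 Background and Problem Setup

For a symmetric matrix $\theta$ with zero diagonal, the Ising model on $\{-1,1\}^p$ is

$$\mathbb P_\theta(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j\Big).$$

Thus $\mathbb P_0$ is the uniform distribution.

**Graph Classes.** Fix $\omega\in(0,1)$. Let $\Theta_p$ be the convex set of such matrices whose rows satisfy $\|\theta_i\|_1\le\omega$. This is the high-temperature regime of [21]. Let $\mathcal G_{p,d}\subseteq\Theta_p$ consist of those with at most $d$ nonzero entries per row. We assume no minimum edge weight. The loss is $\|\widehat\theta-\theta^\star\|_{2,\infty}=\max_i\|\widehat\theta_i-\theta^\star_i\|_2$.

**Models of Computation.** An integer $t\ge1$ represents a budget of $p^{\Theta(t)}$ operations.

1. A *low-degree test* is a polynomial of degree at most $t\log p$ in the $np$ observed spins. It fails if the difference of its means under two hypotheses is small relative to its standard deviation [13, 16].
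2. An *SQ algorithm* makes at most $p^t$ adaptive queries $f:\{-1,1\}^p\to[0,1]$. The oracle $\mathrm{VSTAT}(N)$ returns $\mu=\mathbb Ef$ up to error $\max\{1/N,\sqrt{\mu(1-\mu)/N}\}$ [12]. We take $N=n/(t\log p)$. Up to a constant, this is the accuracy that $n$ samples guarantee for $p^t$ fixed queries simultaneously.

**Notation:** The constants $c,C,C_0,C_1,\dots$ and those implicit in $\asymp$ are positive and depend only on $\omega$. We take $p\ge2$ and define

$$\lambda=\Big(\frac{\epsilon^6\log p}{t^3n}\Big)^{1/8},\qquad s=\min\{d,1/\lambda\},\qquad r=\lambda\sqrt s=\min\{\lambda\sqrt d,\sqrt\lambda\}. \tag{3}$$

Here $\lambda$ is the edge weight that the outliers can hide, $s$ is the number of such edges that fit at one node, and $r$ is the resulting error.

Put $\tau=\sqrt{t\log p/n}$. We always assume $\tau\le\epsilon$, so that

$$\lambda^4=\epsilon^3\tau/t^2,\qquad \tau/\sqrt t\le\lambda\le\epsilon/\sqrt t. \tag{4}$$

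## 2 Computational bounds for the $\epsilon$-contamination model

**Theorem 1.** *Let $0<\epsilon\le10^{-5}$, $d\ge4$, $t\ge1$, $n\ge t\log p/\epsilon^2$ and $p\ge s^5$ (for example, $p\ge d^5$). There is a finite family of distributions $\mathbb P_S=(1-\epsilon)\mathbb P_{\theta^S}+\epsilon Q_S$, with*

$$\theta^S\in\mathcal G_{p,d},\qquad \|\theta^S\|_{2,\infty}\ge\omega r/5000,$$

*that has the following properties.*

*(a) For uniformly random $S$, every polynomial $f$ of degree at most $t\log p$ satisfies*

$$\big|\mathbb E_S\mathbb E_{\mathbb P_S^{\otimes n}}f-\mathbb E_{\mathbb P_0^{\otimes n}}f\big|\le p^{-1/2}\sqrt{\mathrm{Var}_{\mathbb P_0^{\otimes n}}f}.$$

*(b) Consider any randomized estimator that makes at most $p^t$ queries to $\mathrm{VSTAT}(n/(t\log p))$. On $\mathbb P_0$ or on some $\mathbb P_S$, for some valid oracle, its error is at least $\omega r/10^4$ with probability at least $1/2-p^{-2t}$.*

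The distribution $\mathbb P_0$ is itself an instance of (1). An estimator with error below $\omega r/10^4$ would therefore solve the testing problem in (a).

**The construction.** Set

$$m=\lfloor s\rfloor,\qquad \gamma=\frac{\omega\lambda}{25\epsilon},\qquad a=\frac{\epsilon\gamma}{100},\qquad b=\frac{\epsilon\gamma^2}{4}.$$

Let $S$ range over the $m$-subsets of $[p-1]$. In $\theta^S$, node $p$ is joined to each node of $S$ with weight $a$, and each pair in $S$ is joined with weight $-b$. There are no other edges.

Write $y_j=x_px_j$ for $j<p$, and $y_T=\prod_{j\in T}y_j$. To sample from $Q_S$, first draw a scalar $\xi\in[-1,1]$. Given $\xi$, draw $x_p,y_1,\dots,y_{p-1}$ independently. The $y_j$ with $j\in S$ have mean $\gamma\xi$, and the other variables have mean zero.

**Lemma 1.** *Under the assumptions of Theorem 1, the law of $\xi$ can be chosen so that*

$$\frac{d\mathbb P_S}{d\mathbb P_0}=1+\sum_{T\subseteq S,\ |T|\ge4}\beta_{|T|}\,y_T,\qquad \beta_q^2\le(2\epsilon^2+4\,q!\,\epsilon^q)\gamma^{2q}.$$

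**Remarks.** The outliers cancel the bias that the star gives to each $y_j$. In doing so they create pair correlations of order $\lambda^2/\epsilon$, which the antiferromagnetic clique cancels. The law of $\xi$ has enough freedom to cancel the third order too.

The fourth-order coefficients have size $O(\lambda^4/\epsilon^3)$. Pooling them over $t$ nodes gives a signal of size $O(t^2\lambda^4/\epsilon^3)$. By (4), $\lambda$ is the value at which this equals the noise level $\tau$. The proofs are in Appendix B.

## 3 Fourth-Moment Filtering Estimators

To match Theorem 1, we remove samples that inflate fourth moments in sparse directions. This requires an accurate prediction of the clean fourth moments. They are determined by the covariance and the fourth cumulant tensor $\kappa(\theta^\star)$, both of which are unknown. The next lemma shows that a row-wise estimate of $\theta^\star$ is enough to predict the cumulant. We view 4-tensors as $p^2\times p^2$ matrices.

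**Lemma 2.** *For all $\theta,\theta'\in\Theta_p$, we have $\|\kappa(\theta)-\kappa(\theta')\|_{\rm op}\le C\|\theta-\theta'\|_{2,\infty}$.*

### 3.1 The Estimator

**Test tensors.** For each support of size $t$, take a symmetric $1/2$-net of its unit sphere, of size $2^{O(t)}$. Let $\mathcal U$ be the union of these nets, and put $R=16(1+4\sqrt{s/t})^4$. Let $\mathcal M$ be the set of fully symmetric 4-tensors $M$ with

$$M\succeq0,\qquad \operatorname{tr}M\le1,\qquad M\in R\cdot\operatorname{conv}\{u_1\otimes u_2\otimes u_3\otimes u_4:u_k\in\mathcal U\}.$$

Maximizing a linear function over $\mathcal M$ is a semidefinite program of size $p^{O(t)}$. Each $M\in\mathcal M$ defines a seminorm and a score,

$$\|A\|_M^2=\sum_{i,j,k,l}M_{ijkl}A_{ij}A_{kl},\qquad f_M(x)=\langle M,x^{\otimes4}\rangle=\|xx^\top\|_M^2\in[0,p^2].$$

**Weighted regression.** For weights $w_j\ge0$ on the samples, write $\mathbb E_wg=\sum_jw_jg(x^{(j)})$. Let $\ell_i(v;x)=\log\cosh\langle v,x\rangle-x_i\langle v,x\rangle$, defined for vectors with $v_i=0$. The routine $\mathsf{Fit}(w,U)$ computes, for each $i$,

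$$\widehat V_i\in\operatorname*{argmin}_{v_i=0,\ \|v\|_1\le\omega}\ \mathbb E_w\ell_i(v;x)+\frac{\eta}{\sqrt s}\|v\|_1,\qquad \eta=C_1\epsilon^{3/4}U^{1/4}.$$

It returns a point of $\Theta_p$ nearest to $\widehat V$ in $\|\cdot\|_{2,\infty}$.

Finally, set $L=C_2\log^2(1/\epsilon)$ and $\Lambda=\epsilon\log^2(1/\epsilon)+r^4/\epsilon^3$. The constants $C_1,C_2,C_3$ are fixed in Appendix C.

**Algorithm 1** (fourth-moment filter)

1. Set $w_j=1/n$ for all $j$, and $U=\max\{p^2,C_3\Lambda\}$.
2. Compute $\widehat\theta=\mathsf{Fit}(w,U)$. If $U<2C_3\Lambda$, return $\widehat\theta$.
3. By simulating $\mathbb P_{\widehat\theta}$, compute $\widehat\kappa$ within $\epsilon/p^2$ of $\kappa(\widehat\theta)$ in every entry. Fix $\widehat\Sigma=\mathbb E_wxx^\top$ and the linear function $\Phi(M)=3\|\widehat\Sigma\|_M^2+\langle M,\widehat\kappa\rangle$.
4. While some $M\in\mathcal M$ has $\mathbb E_wf_M-\Phi(M)>U/4$, put $h_j=(f_M(x^{(j)})-L)_+$ and multiply each $w_j$ by $1-h_j/\max_{k:w_k>0}h_k$.
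5. Halve $U$ and go to step 2.

**Theorem 2.** *There are constants $\epsilon_0,C_0,C$, depending only on $\omega$, for which the following holds. Let $0<\epsilon\le\epsilon_0$, $1\le t\le\min\{p,1/\epsilon\}$ and $n\ge C_0t\log p/\epsilon^2$. Given $n$ samples from (1), with any $\theta^\star\in\mathcal G_{p,d}$ and any $Q$, Algorithm 1 runs in time $p^{O(t)}\mathrm{poly}(n)$. With probability at least $1-p^{-5}$,*

$$\|\widehat\theta-\theta^\star\|_{2,\infty}\le C\Big(\epsilon\sqrt{\log(1/\epsilon)}+r\Big).$$

### 3.2 Consequences

In this subsection $\epsilon$ is sufficiently small, $d\ge4$ and $p\ge d^5$. Lower bounds are meant in the sense of Theorem 1. Changing $t$ by a constant factor changes $r$ by a constant factor, so the two theorems refer to comparable budgets.

**Corollary 1 (Polynomial time).** *Let $C\epsilon\sqrt{\log(1/\epsilon)}\le\rho\le c\min\{\sqrt\epsilon,\epsilon\sqrt d\}$, and put*

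$$n^\star=\frac{\epsilon^6}{\rho^8}\,\min\{d,\rho^{-2}\}^4\,\log p.$$

*A large constant multiple of $n^\star$ samples suffices for error $\rho$ in polynomial time. With a small constant multiple, the lower bound for $t=1$ exceeds $\rho$.*

*Proof.* At $t=1$ and $n=n^\star$ we have $\lambda=\max\{\rho/\sqrt d,\rho^2\}\le c\epsilon$ and $r=\rho$. Also $n^\star=(\epsilon/\lambda)^8\log p/\epsilon^2$, so both theorems apply when $c$ is small. Multiplying or dividing $n$ by $A\ge1$ changes $r$ by a factor of at least $A^{1/16}$. □

Taking $\rho\asymp\epsilon\sqrt{\log(1/\epsilon)}$ gives the sample size in the abstract.

**Corollary 2 (The sample size of [21]).** *Let $n=\lceil C_0d\log p/\epsilon^2\rceil$.*

*(a) If $1\le t\le d\le1/\epsilon$, both theorems hold with $r\asymp\epsilon(d/t)^{3/8}$.*

*(b) If $t=1$, both hold with $r\asymp\min\{\epsilon d^{3/8},\epsilon^{1/2}d^{-1/16}\}$. The maximum over $d$ has order $\epsilon^{4/7}$, and occurs at $d\asymp\epsilon^{-8/7}$.*

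*Proof.* Substitute $\lambda\asymp\epsilon d^{-1/8}t^{-3/8}$ into (3). In (a), $s=d$ because $\lambda\le\epsilon$. □

**Remarks.** For $p\ge1/\epsilon$, the bound (2) at this sample size is $O(\epsilon\sqrt{\log(1/\epsilon)})$. In the range of (a), an SQ algorithm needs $p^{\Omega(d/\log^{4/3}(1/\epsilon))}$ queries to match it. In that model the exhaustive search of [21] is therefore nearly necessary. By (b), polynomial time improves the degree-independent error from $\epsilon^{1/2}$ to $\epsilon^{4/7}$, and efficient low-degree and SQ methods can go no further.

## 4 Discussion and Future Work

**Other Algorithms.** Theorem 1 is unconditional, but it concerns two restricted models. For general algorithms it is only evidence of hardness. We do not know a reduction from a standard average-case problem that gives the exponent four.

**The Remaining Logarithm.** Our bounds do not match for target errors between $\epsilon$ and $\epsilon\sqrt{\log(1/\epsilon)}$.

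**Low Temperature.** The lower bound carries over to larger widths by inclusion. The upper bound uses summability of cumulants, which can fail when $\omega\ge1$. We do not know whether the exponent is still four there.

## A Useful Properties of Ising Models

### A.1 Known results

Let $\theta\in\Theta_p$, $X\sim\mathbb P_\theta$ and $\Sigma=\mathbb EXX^\top$. Note that $\mathbb EX=0$.

**Fact 1** ([1, Example 2.5]). For every matrix $A$ and $y>0$,
$$\Pr(|X^\top AX-\mathbb EX^\top AX|\ge y)\le2e^{-cy/\|A\|_F}.$$

**Fact 2** ([4]; see also [21, Proposition 4]). $\Sigma\succeq cI$.

**Fact 3** (path coupling [18]). Glauber dynamics is within total variation distance $\delta$ of $\mathbb P_\theta$ after $Cp\log(p/\delta)$ steps.

### A.2 Summability of cumulants

Write $\kappa_{i_1\dots i_q}$ for the joint cumulant of $X_{i_1},\dots,X_{i_q}$. Bounds of the following kind are classical at high temperature. We include a proof that covers every $\omega<1$.

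**Lemma 3.** *For each $q\ge1$, the quantity $\max_i\sum_{j_1,\dots,j_q}|\kappa_{ij_1\dots j_q}|$ is bounded by a constant depending only on $q$ and $\omega$. In particular, $\|\Sigma\|_{\rm op}\le C$.*

*Proof.* Add an external field $h$, and let $m_i(h)$ be the mean of $X_i$. The sum in question is the entrywise $\ell_1$ norm of the derivative tensor $D^qm_i$. Let $A_q$ be the supremum of this norm over all nodes, all fields and all models of width at most $\omega$ on at most $p$ nodes. It is finite because the spins are bounded.

Let $Z'$ and $m'_j$ be the partition function and the means of the model with node $i$ deleted. Then $m_i=\tanh g_i$, where

$$g_i(h)=h_i+\frac12\log\frac{Z'(h_{-i}+\theta_i)}{Z'(h_{-i}-\theta_i)}=h_i+\frac12\int_{-1}^1\sum_{j\ne i}\theta_{ij}\,m'_j(h_{-i}+u\theta_i)\,du.$$

Hence $\|D^qg_i\|_1\le\mathbb I\{q=1\}+\omega A_q$.

By the chain rule, $D^qm_i$ equals $\tanh'(g_i)D^qg_i$ plus one term for each partition of $[q]$ into at least two blocks. Each such term is a bounded derivative of $\tanh$ times a tensor product of lower derivatives of $g_i$. Since $|\tanh'|\le1$, we get $A_1\le1+\omega A_1$ and

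$$A_q\le\omega A_q+P_q(A_1,\dots,A_{q-1})\qquad(q\ge2),$$

where the polynomial $P_q$ does not depend on $p$. Induction on $q$ finishes the proof. □

### A.3 Proof of Lemma 2

Let $\Delta=\theta'-\theta$. Since $\Theta_p$ is convex, it suffices to bound the derivative $\dot\kappa$ in direction $\Delta$ at each point of $\Theta_p$.

The derivative of $\log Z$ in this direction is

$$\tfrac12\sum_{u,v}\Delta_{uv}\big(\partial_u\partial_v\log Z+\partial_u\log Z\,\partial_v\log Z\big),$$

where $\partial_u=\partial/\partial h_u$. Differentiate four more times at $h=0$, where odd cumulants vanish. With $H=\Sigma\Delta$, this gives

$$\dot\kappa_{ijkl}=\underbrace{\tfrac12\sum_{u,v}\Delta_{uv}\kappa_{ijkluv}}_{T_1}+\underbrace{\sum_vH_{iv}\kappa_{jklv}}_{T_2}+\text{three terms like }T_2.$$

In the last three terms, $j$, $k$ or $l$ takes the role of $i$.

**Bounding $T_1$:** This is a symmetric matrix. By Lemma 3 its absolute row sums are at most $C\max|\Delta_{uv}|$, and hence so is its operator norm.

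**Bounding $T_2$:** Each column of $H$ has Euclidean norm at most $C\|\Delta\|_{2,\infty}$. For $\|A\|_F=\|A'\|_F=1$, Cauchy–Schwarz in $i$ gives

$$\Big|\sum A_{ij}H_{iv}\kappa_{jklv}A'_{kl}\Big|\le C\|\Delta\|_{2,\infty}\sum_{j,k,l,v}|\kappa_{jklv}|\big(\|A_{\cdot j}\|_2^2+(A'_{kl})^2\big)\le C\|\Delta\|_{2,\infty}.$$

The last step uses Lemma 3. The other three terms follow by transposing or exchanging $A$ and $A'$. □

## B Proofs of Results in Section 2

By (3), (4) and the definitions in Section 2,

$$m\epsilon\gamma\le\omega/25,\qquad 8t\gamma^2\le1,\qquad mb\le0.01,\qquad a^2=\epsilon b/2500,\qquad \epsilon^2\gamma^8\le10^{-11}\tau^2/t^4. \tag{5}$$

The model $\theta^S$ has degree $m\le d$ and width at most $m(a+b)\le\omega$. Its last row has norm $a\sqrt m\ge\omega r/5000$. Also $m\ge4$ and $p\ge1024$. We write $\mathbb E_0$ for expectation under $\mathbb P_0$.

### B.1 Proof of Lemma 1

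Let $Y=\sum_{j\in S}y_j$. The density of $\mathbb P_{\theta^S}$ with respect to $\mathbb P_0$ is $e^{aY-bY^2/2}/Z$. Jensen's inequality gives $Z\ge e^{-mb/2}$. Let $\mu_q$ be the mean of $y_T$ under $\mathbb P_{\theta^S}$, for $T\subseteq S$ with $|T|=q$.

**Bounding $\mu_q$:** Let $g$ be a standard Gaussian and $W=a+\mathrm i\sqrt b\,g$. Then $e^{aY-bY^2/2}=\mathbb E_ge^{WY}$, so

$$Z\mu_q=\mathbb E_g[\sinh^q W\,\cosh^{m-q}W].$$

We have $|\cosh W|\le\cosh a\le e^{b/2}$ and $|\sinh W|^2=\sinh^2a+\sin^2(\sqrt b\,g)\le b(1+g^2)$. Therefore

$$\mu_q^2\le e^{2mb}b^q\,\mathbb E(1+g^2)^q\le e^{2mb}(4b)^qq!\,\mathbb Ee^{(1+g^2)/4}\le2\,q!\,\epsilon^q\gamma^{2q}. \tag{6}$$

**Bounding $\mu_1$:** By symmetry, $Zm\mu_1=\mathbb E_0[Y\sinh(aY)e^{-bY^2/2}]$. This lies between $0$ and $m\sinh a\cosh^{m-1}a$. Hence $0\le\mu_1\le2a$.

**Bounding $\mu_2$:** Fix two indices of $S$ and condition on the other $y_j$, $j\in S$, whose sum we call $Y'$. The two remaining variables have field $h=a-bY'$ and coupling $-b$. The conditional mean of their product is

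$$\frac{\tanh^2h-\tanh b}{1-\tanh^2h\,\tanh b}\in[-\tanh b,\ -\tanh b+2h^2].$$

By (6), $|\mu_2|\le8b$, so $\mathbb E(Y')^2\le m+8m^2b\le2m$. Thus $2\mathbb Eh^2\le4a^2+8mb^2\le0.09b$. Since $\tanh b\ge0.99b$, we get $-b\le\mu_2\le-b/2$.

**Choosing $\xi$:** Put $\nu_q=-(1-\epsilon)\mu_q/(\epsilon\gamma^q)$. The bounds above give

$$|\nu_1|\le\tfrac1{50},\qquad \tfrac1{10}\le\nu_2\le\tfrac14,\qquad |\nu_3|\le\sqrt{12\epsilon}\le\tfrac1{50}.$$

Define

$$\Pr(\xi=\pm1)=\frac{\nu_2}4\pm\frac{4\nu_3-\nu_1}6,\qquad \Pr(\xi=\pm\tfrac12)=\nu_2\pm\frac{4(\nu_1-\nu_3)}3.$$

These four numbers are nonnegative and sum to $5\nu_2/2<1$. Put the remaining mass at $0$. Direct calculation gives $\mathbb E\xi^q=\nu_q$ for $q=1,2,3$.

The density of $\mathbb P_S$ depends only on $(y_j)_{j\in S}$. Its Fourier coefficients of order $q$ equal $\beta_q=(1-\epsilon)\mu_q+\epsilon\gamma^q\mathbb E\xi^q$. They vanish for $q=1,2,3$, and (6) gives the stated bound for $q\ge4$. □

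### B.2 Proof of Theorem 1

Let $S,S'$ be independent and uniform, and let $I=|S\cap S'|$. Since $m\le p^{1/5}$ and $p\ge1024$,

$$\Pr(I=i)\le\big(m^2/(p-1)\big)^i\le p^{-i/2}. \tag{7}$$

Let $F(x)=\sum_{q=4}^m\beta_q^2x^q/q!$. For $0\le x\le8t$ we have $x\gamma^2\le1$, so Lemma 1 and (5) give

$$F(x)\le(x\gamma^2)^4\sum_{q\ge4}\Big(\frac{2\epsilon^2}{q!}+4\epsilon^q\Big)\le\epsilon^2\gamma^8x^4\le10^{-11}\tau^2(x/t)^4. \tag{8}$$

**Part (a).** Let $\mathcal L$ be the density of $\mathbb E_S\mathbb P_S^{\otimes n}$ with respect to $\mathbb P_0^{\otimes n}$. Let $\mathcal L^{\le D}$ be its orthogonal projection onto polynomials of degree at most $D=t\log p$. By Cauchy–Schwarz, it suffices to prove $\|\mathcal L^{\le D}\|^2-1\le1/p$.

The functions $\prod_{j=1}^n y^{(j)}_{T_j}$ are distinct monomials in the spins, each of degree at least $\sum_j|T_j|$. The coefficient of such a monomial in $\mathcal L$ is $\Pr(\bigcup_jT_j\subseteq S)\prod_j\beta_{|T_j|}$, where $\beta_0=1$. By Parseval's identity,

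$$\|\mathcal L^{\le D}\|^2\le\mathbb E\,G(I),\qquad G(i)=\sum_{\substack{T_1,\dots,T_n\subseteq[i]\\ \sum_j|T_j|\le D}}\ \prod_j\beta_{|T_j|}^2.$$

For $i\le3$ we have $G(i)=1$. For $i\ge4$, let $z=\min\{1,8t/i\}$. Multiply each term by $z^{\sum_j|T_j|-D}\ge1$ and drop the degree constraint. This gives

$$G(i)\le z^{-D}\big(1+F(zi)\big)^n.$$

Since $\log(1/z)\le i/(8et)$, we have $z^{-D}\le p^{i/10}$. Since $(zi)^4\le(8t)^3i$, (8) gives $nF(zi)\le(i\log p)/10$. Thus $G(i)\le p^{i/5}$, and by (7),

$$\|\mathcal L^{\le D}\|^2-1\le\sum_{i\ge4}p^{-3i/10}\le1/p.$$

**Part (b).** Let $\mathcal L_S=d\mathbb P_S/d\mathbb P_0$. Then

$$\mathbb E_0[(\mathcal L_S-1)(\mathcal L_{S'}-1)]=\chi(I),\qquad \chi(i)=\sum_{q\ge4}\binom iq\beta_q^2.$$

For $i\le8t$ we have $\chi(i)\le F(8t)$. For larger $i$, use $q!\le24m^{q-4}$ and $m\epsilon\gamma^2\le1$ in Lemma 1. This gives $\beta_q^2\le3\epsilon^2\gamma^8$, so $\chi(i)\le3\cdot10^{-11}\,2^i\tau^2$.

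Let $\mathcal A$ be any collection containing at least a $p^{-3t}$ fraction of the sets $S$. By (7), (8) and $2/\sqrt p\le p^{-2/5}$,

$$\big\|\mathbb E_{S\in\mathcal A}(\mathcal L_S-1)\big\|^2\le F(8t)+3\cdot10^{-11}\tau^2\,p^{3t}\sum_{i>8t}p^{-2i/5}\le\tau^2/100.$$

Fix a query $f$ and let $\delta_S=\mathbb E_{\mathbb P_S}f-\mathbb E_0f$. By Cauchy–Schwarz, the sets with $\delta_S>\tau\sqrt{\mathrm{Var}_0f}/10$ cannot form such a collection. The same holds for $-\delta_S$. So all but a $2p^{-3t}$ fraction of the sets satisfy

$$\delta_S^2\le\frac{\tau^2}{100}\mathrm{Var}_0f\le\frac{\tau^2}{100}\big(\mu(1-\mu)+|\delta_S|\big),\qquad\text{where }\mu=\mathbb E_{\mathbb P_S}f.$$

This implies $|\delta_S|\le\max\{\tau^2,\tau\sqrt{\mu(1-\mu)}\}$. Hence $\mathbb E_0f$ is a valid answer of $\mathrm{VSTAT}(\tau^{-2})$ under $\mathbb P_S$.

Let every oracle answer $\mathbb E_0f$ whenever this is valid. Fix the estimator's random seed, and take a union bound over the at most $p^t$ queries it makes under $\mathbb P_0$. For all but a $2p^{-2t}$ fraction of the sets $S$, its output under $\mathbb P_S$ equals its output under $\mathbb P_0$. No output is at distance less than $\omega r/10^4$ from both $0$ and $\theta^S$. So the failure probability under $\mathbb P_0$ and the average failure probability under $\mathbb P_S$ sum to at least $1-2p^{-2t}$. □

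## C Proof of Theorem 2

*Outline.* The variable $U$ bounds the contribution of the remaining outliers to every score. Given this bound, $\mathsf{Fit}$ has error $O(\epsilon^{3/4}U^{1/4})$ (Lemma 5). By Lemma 2, $\Phi$ then predicts the clean scores to within a small fraction of $U$. Filtering against $\Phi$ halves $U$ (Lemma 6).

Let $z^{(1)},\dots,z^{(n)}$ be independent samples from $\mathbb P_{\theta^\star}$, coupled so that $x^{(j)}=z^{(j)}$ outside the set $B$ of outliers. Write $\mathbb E_n$ for the average over all the $z^{(j)}$, and $\mathbb E$ and $\Sigma$ for the expectation and covariance under $\mathbb P_{\theta^\star}$.

We assume $\epsilon_0\le1/100$ and $C_0\ge1$. Constants are chosen in the order $C_2,C_1,C_3$, and then $\epsilon_0$ and $C_0$. From (3), (4) and $r^2\le\lambda$,

$$R\tau\le C\Lambda,\qquad \epsilon\Lambda\le\epsilon^2\log^2(1/\epsilon)+\sqrt{\tau/\epsilon}. \tag{9}$$

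So $\epsilon\Lambda$ can be made as small as we need through $\epsilon_0$ and $C_0$.

### C.1 Auxiliary results

Let $\mathcal K=\{u:\|u\|_2\le1,\ \|u\|_1\le4\sqrt s\}$. Split $u\in\mathcal K$ into blocks of $t$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $1+4\sqrt{s/t}$. Every $t$-sparse unit vector lies in $2\operatorname{conv}\mathcal U$. Hence

$$u^{\otimes4}\in\mathcal M\quad\text{for all }u\in\mathcal K. \tag{10}$$

Each $M\in\mathcal M$ satisfies $|\langle M,E\rangle|\le\|E\|_{\rm op}$ for every 4-tensor $E$. Since $M$ is fully symmetric,

$$\|\Sigma\|_M^2=\sum M_{ijkl}\Sigma_{ik}\Sigma_{jl}\le\|\Sigma\|_{\rm op}^2\le C,\qquad \mathbb Ef_M=3\|\Sigma\|_M^2+\langle M,\kappa(\theta^\star)\rangle. \tag{11}$$

**Lemma 4.** *For a suitable $C_2$, the following hold with probability at least $1-5p^{-10}$, simultaneously for all $M\in\mathcal M$ and $i\in[p]$:*

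1. $|B|\le2\epsilon n$;
2. $\|\mathbb E_n\nabla\ell_i(\theta_i^\star;z)\|_\infty\le C\lambda$;
3. $|\mathbb E_nf_M-\mathbb Ef_M|\le C\Lambda$ *and* $\mathbb E_n(f_M-L)_+\le C\Lambda$;
4. $\|\mathbb E_nzz^\top-\Sigma\|_M\le C\sqrt{\epsilon\Lambda}$.

*Proof.* Item 1 is a Chernoff bound, since $\epsilon n\ge100\log p$. The gradient in item 2 is $(\tanh\langle\theta_i^\star,z\rangle-z_i)z_{-i}$, which has mean zero and entries in $[-2,2]$. So item 2 follows from Hoeffding's inequality and $\sqrt{\log p/n}\le\lambda$.

**Population tails.** Diagonalize $M=\sum_k\alpha_kA_k\otimes A_k$, with $\|A_k\|_F=1$, $\alpha_k\ge0$ and $\sum_k\alpha_k\le1$. Then

$$f_M(z)\le2\|\Sigma\|_M^2+2\sum_k\alpha_k\langle A_k,zz^\top-\Sigma\rangle^2.$$

By Fact 1 and (11), $(\mathbb Ef_M^q)^{1/q}\le C'q^2$ for all $q\ge1$. Take $q=\log(1/\epsilon)$ and $C_2=eC'$. Then

$$\mathbb E(f_M-L)_+\le\mathbb Ef_M^q/L^{q-1}\le\epsilon L\le C\Lambda.$$

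**Uniform deviations.** Let $\mathcal Y$ consist of the $p^{O(t)}$ functions $Y(z)=\prod_{k=1}^4\langle u_k,z\rangle$ with $u_k\in\mathcal U$. Each satisfies $|Y|\le t^2$. Fact 1 and $|Y|^{1/2}\le\frac14\sum_k\langle u_k,z\rangle^2$ give $\mathbb Ee^{c|Y|^{1/2}}\le C$.

Put $\zeta=c\tau/2$. Since $\tau\le\epsilon\le1/t$, we have $\zeta|Y|\le c|Y|^{1/2}/2$. Hence

$$\mathbb E\cosh(\zeta Y)\le1+\zeta^2\,\mathbb E[Y^2e^{\zeta|Y|}]\le1+C\tau^2.$$

Let $\phi(y)$ be either $y$ or $(y-L)_+$, and let $V=\sup_M|\mathbb E_n\phi(f_M)-\mathbb E\phi(f_M)|$. Both choices of $\phi$ are 1-Lipschitz and vanish at zero, and $f_M\in R\operatorname{conv}\mathcal Y$. Let $e_j$ be independent uniform signs. Symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12] each cost a factor of two, and give

$$\mathbb Ee^{\zeta nV/(4R)}\le\mathbb E\exp\Big(\zeta\max_{Y\in\mathcal Y}\Big|\sum_je_jY(z^{(j)})\Big|\Big)\le2|\mathcal Y|e^{Cn\tau^2}\le e^{Ct\log p}.$$

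By Markov's inequality, $V\le CR\tau$ with probability at least $1-p^{-10}$. With (9), this proves item 3.

The same argument for products of two linear forms shows that $E=\mathbb E_nzz^\top-\Sigma$ satisfies $\max_{u,v\in\mathcal U}|u^\top Ev|\le C\tau$. Then $\|E\|_M^2\le CR\tau^2\le C\epsilon\Lambda$, which is item 4. □

We work on this event from now on. Call $w$ *admissible* if $0\le w_j\le1/n$ and

$$\sum_{j\notin B}(1/n-w_j)\le\sum_{j\in B}(1/n-w_j).$$

Let $O_w(M)=\sum_{j\in B}w_jf_M(x^{(j)})$. Call $w$ *$U$-clean* if it is admissible and $O_w(M)\le U$ for all $M\in\mathcal M$.

For admissible $w$, put $\bar w_j=1/n-w_j$ for $j\notin B$, and $\bar w_j=1/n$ for $j\in B$. For every function $g$,

$$\mathbb E_wg=\mathbb E_ng-\sum_j\bar w_jg(z^{(j)})+\sum_{j\in B}w_jg(x^{(j)}). \tag{12}$$

The weights in the two sums total at most $4\epsilon$ and $2\epsilon$, respectively. By item 3,

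$$\sum_j\bar w_jf_M(z^{(j)})\le4\epsilon L+C\Lambda\le C\Lambda. \tag{13}$$

### C.2 The regression step

**Lemma 5.** *If $U\ge\Lambda$ and $w$ is $U$-clean, then $\|\mathsf{Fit}(w,U)-\theta^\star\|_{2,\infty}\le C\epsilon^{3/4}U^{1/4}$.*

*Proof.* Fix $i$, and note that $r\le\epsilon^{3/4}U^{1/4}$.

**Bounding the gradient:** Let $g=\mathbb E_w\nabla\ell_i(\theta_i^\star;x)$, and let $u\in\mathcal K$ have $u_i=0$. For each $x$ we have $|\langle\nabla\ell_i,u\rangle|\le2f_{u^{\otimes4}}(x)^{1/4}$. Apply item 2 to the first term of (12), and Hölder's inequality with (10) and (13) to the other two. For large enough $C_1$,

$$|\langle g,u\rangle|\le C\lambda\sqrt s+C\epsilon^{3/4}U^{1/4}\le\eta.$$

By scaling, $|\langle g,u\rangle|\le\eta\big(\|u\|_2+\|u\|_1/(4\sqrt s)\big)$ for every $u$ with $u_i=0$.

**Bounding the curvature:** Let $u\in\mathcal K$ be a unit vector. Drop the last sum in (12), and use item 4, (13), Cauchy–Schwarz and Fact 2. Since $\epsilon\Lambda$ is small,

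$$\mathbb E_w\langle u,x\rangle^2\ge u^\top\Sigma u-C\sqrt{\epsilon\Lambda}\ge c. \tag{14}$$

**Combining the bounds:** Now let $u=\widehat V_i-\theta_i^\star$. We may assume $\|u\|_2\ge r$. Then

$$\|\theta_i^\star\|_1-\|\theta_i^\star+u\|_1\le2\sqrt s\|u\|_2-\|u\|_1.$$

If $s=d$, this follows by splitting $u$ along the support of $\theta^\star_i$. If $s=1/\lambda$, the left side is at most $2-\|u\|_1$, and $1=r\sqrt s\le\sqrt s\|u\|_2$.

On $[-1,1]$ the second derivative of $\log\cosh$ is at least $2/5$. The optimality of $\widehat V_i$ therefore gives

$$\tfrac15\mathbb E_w\langle u,x\rangle^2\le3\eta\|u\|_2-\frac{3\eta}{4\sqrt s}\|u\|_1.$$

The left side is nonnegative, so $u/\|u\|_2\in\mathcal K$. Then (14) gives $\|u\|_2\le C\eta$. Since $\theta^\star\in\Theta_p$, the final projection at most doubles the error. □

### C.3 The filtering step

**Lemma 6.** *Suppose that $U\ge C_3\Lambda$, that $w$ is $U$-clean at step 2, and that $\widehat\kappa$ has the accuracy required in step 3. Then $w$ is $(U/2)$-clean after step 4.*

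*Proof.* By (12), (13), item 4 and Cauchy–Schwarz, $\|\widehat\Sigma-\Sigma\|_M\le C\sqrt{\epsilon U}$. By Lemmas 2 and 5, $\|\widehat\kappa-\kappa(\theta^\star)\|_{\rm op}\le C\epsilon^{3/4}U^{1/4}+\epsilon$. Using (11) and $U\ge C_3\epsilon$,

$$|\Phi(M)-\mathbb Ef_M|\le C\big(\sqrt{\epsilon U}+\epsilon U+\epsilon^{3/4}U^{1/4}+\epsilon\big)\le CU\big(C_3^{-1/4}+\epsilon\big)\le U/16,$$

for large $C_3$ and small $\epsilon_0$. Together with (12), (13) and item 3, this shows that every admissible $w'$ satisfies

$$\big|\mathbb E_{w'}f_M-\Phi(M)-O_{w'}(M)\big|\le U/16+C\Lambda\le U/8. \tag{15}$$

Consider an update in step 4 that starts from admissible weights. By (15), $O_w(M)>U/8$. For large $C_3$, item 3 then gives

$$\sum_{j\in B}w_jh_j\ge U/8-2\epsilon L>\mathbb E_n(f_M-L)_+\ge\sum_{j\notin B}w_jh_j.$$

The update removes more weight from $B$ than from its complement, so the weights stay admissible. When step 4 ends, (15) gives $O_w(M)\le3U/8$ for every $M\in\mathcal M$. □

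### C.4 Completing the proof

The initial weights are $U$-clean because $f_M\le p^2$. By Lemma 6, the weights are $U$-clean at every visit to step 2. At termination $C_3\Lambda\le U<2C_3\Lambda$, so Lemma 5 gives

$$\|\widehat\theta-\theta^\star\|_{2,\infty}\le C\epsilon^{3/4}\Lambda^{1/4}\le C\big(\epsilon\sqrt{\log(1/\epsilon)}+r\big).$$

There are $O(\log(p/\epsilon))$ rounds. Each update sets a positive weight to zero, so there are at most $n$ updates. Every optimization is convex and has size $p^{O(t)}\mathrm{poly}(n)$, and the inequalities above leave room for inverse-polynomial numerical error.

Each entry of $\kappa(\widehat\theta)$ is a fixed polynomial in moments of order at most four. By Fact 3 and Hoeffding's inequality, step 3 takes time $\mathrm{poly}(p,1/\epsilon)$ and succeeds in all rounds with probability at least $1-p^{-10}$. Since $1/\epsilon\le n$, the running time is as claimed. The total failure probability is at most $6p^{-10}\le p^{-5}$. □
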